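# Optimal Range-Dependent Regret Against General Comparators Under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial bandits with $M$ arms, real losses of unknown range, and arbitrary comparators of complexity at most $W$. Gokcesu and Gokcesu bounded the expected regret in $T$ rounds, up to logarithmic factors, by $MW$ times the sum of the $\sqrt{T/(MW)}$ largest loss ranges. We give an anytime, affine-invariant algorithm whose regret is at most a universal constant times the sum of the $\sqrt{MWT}$ largest ranges. This quantity is never larger than theirs and can be $MW$ times smaller. Our full bound is sharper still. For $W\ge 8\log(MT)$ it is, up to constants, the least symmetric norm of the ranges that a worst-case optimal algorithm can guarantee. In the same regime we determine all attainable symmetric-norm guarantees, and the minimax regret for every profile of loss magnitudes.

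## I. Introduction

### A. Preliminaries

In adversarial online learning, a learner repeatedly selects one of $M$ arms and is judged against a class of comparators, such as fixed arms, switching sequences or contextual policies. Under bandit feedback it sees only the loss of the selected arm. For losses in $[0,1]$ and $e^W$ comparators, Exp4 has regret $O(\sqrt{MWT})$ [2].

Often the losses have no known range, and a few rounds are far more volatile than the others. A useful guarantee should then depend on the individual rounds, and not on the origin or the unit of the losses. Under full feedback, regret $O(\sqrt{W\sum_t\Delta_t^2})$ is attainable, where $\Delta_t$ is the range in round $t$ [1]. We ask what replaces this expression under bandit feedback.

### B. Comparisons

The closest work is that of Gokcesu and Gokcesu [1]. Let $\tilde\Delta_t$ be the range of all losses in rounds $t-1$ and $t$, and let $S_k$ denote the sum of the $k$ largest entries of a vector. Their Theorem 3 states the bound
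$$\tilde O\Big(MW\,S_{\lceil\sqrt{T/(MW)}\rceil}(\tilde\Delta)\Big),\tag{1}$$
without a data-dependent lower bound.

Hadiji and Stoltz [3] adapt to an unknown global range for fixed arms, and Chen and Zhang [6] remove the logarithmic factors in the worst case. These bounds charge every round at the largest scale.

Putta and Agrawal [4] and Chen and Zhang [5] give bounds for fixed arms that depend on individual rounds. For signed losses, a single outlier is still multiplied by $\sqrt{MT}$ or by the square root of a cumulative loss magnitude.

Euclidean bounds are known for fixed arms when the losses are nonnegative [5], [7]. Zhang [8] obtains a second-order path-length bound when the range is known. These results do not cover general comparators with signed losses.

Wei, Luo and Agarwal [9] treat policy classes with bounded losses and loss predictors. They show that second-order bounds for fixed arms need not extend to such classes. Their results concern one statistic, the total squared prediction error. The worst-case rate for bounded losses and expert advice was settled by Chase, Ito and Mehalel [10].

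### C. Contributions

1. We replace (1) by $O(S_{\sqrt{MWT}}(\tilde\Delta))$, and by a sharper norm, with no hidden logarithm (Theorem 2 and Corollary 1). As in [1], the algorithm needs only the comparator class and $W$.
2. We find the minimax regret, up to universal constants, for every profile of loss magnitudes (Theorem 3).
3. We show that if any algorithm guarantees a symmetric norm of the ranges, then ours guarantees a constant multiple of it with a suitable exploration rate (Theorem 4).

The upper bounds hold for all $W\ge\max\{1,\log M\}$. Items 2 and 3 concern the worst class of a given complexity $W\ge8\log(MT)$. For the particular classes of fixed and switching arms, we prove optimality among symmetric norms within factors $\sqrt{\log M}$ and $\sqrt{\log(MT)}$. For fixed arms we do not subsume the worst-case rate of [6], the unit-dependent bounds of [4], [5], or the known-range bound of [8].

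### D. Organization

- Section II defines the problem.
- Section III presents the algorithm, and Section IV bounds its regret.
- Section V selects the exploration rate and derives the improvement of (1).
- Section VI proves the lower bounds.

## II. Problem Description

There are $M\ge2$ arms and a finite class of comparators $\Lambda$ with prior $\pi$. In round $t$, the learner sees the arm $s_t(\Lambda)$ recommended by each comparator. It then selects an arm $i_t$ and observes $l_{t,i_t}\in\mathbb R$. All losses and recommendations are fixed before the game.

The learner is given $W\ge\max\{1,\log M\}$. We fix any comparator $\Lambda^*$ with $\pi(\Lambda^*)\ge e^{-W}$, write $s_t=s_t(\Lambda^*)$, and study
$$R_T=\mathbb E\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).$$
The complexity used in [1] is at least $-\log\pi(\Lambda^*)$, so their comparators are covered.

The algorithm works with gains $g_{t,m}=b_t-l_{t,m}$, where the baseline $b_t$ is determined by the past. The analysis uses deterministic numbers $r_t\ge\max_m|g_{t,m}|$, which the learner does not know. We consider two baselines.

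- **Zero baseline.** Here $b_t=0$ and $r_t=\|l_t\|_\infty$, the *magnitude* of round $t$.
- **Moving baseline**, as in [1]. Here $b_t=l_{t-1,i_{t-1}}$ and $r_t=\tilde\Delta_t$. In round 1 we set all gains to zero and let $\tilde\Delta_1$ be the range of $l_1$.

In both cases,
$$R_T\le r_1+\mathbb E\sum_{t=1}^T(g_{t,s_t}-g_{t,i_t}).\tag{2}$$

## III. The Algorithm

### A. Weights on Several Scales

A large gain on all arms in one round can resemble large gains on single arms in $M$ different rounds. If one common learning rate reacts to every such observation, a factor $M$ can be lost. We therefore keep a copy of each comparator at several *scales* $\beta$, which are inverse learning rates. Each copy clips gains at its own level.

Several ingredients are known. Importance weighting over comparators is from Exp4 [2], and the update is the multi-scale one of Bubeck et al. [11]. Tuning by cumulative stability terms follows AdaHedge [12]. Discarding aggressive learning rates and restarting rarely follow [13], [14]. Clipping at a running maximum is due to Cutkosky [15], and related clipping appears for bandits in [5], [6].

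Let $\epsilon_1\ge\epsilon_2\ge\cdots$ be deterministic exploration rates in $(0,1/2]$. Define
$$\gamma_t=\frac{\epsilon_t}M,\qquad z_t=\log\frac1{\epsilon_t},\qquad h=\lceil\log_2(2MW)\rceil,\qquad \Gamma=2^h,\qquad \psi(v)=e^v-1-v.$$

**Algorithm 1.** Set $A_0=X_0=0$. In round $t$:

1. If $A_{t-1}=0$, the round is *idle*. Let $p_t$ be uniform and go to Step 4.
2. If no phase has started, or if $A_{t-1}>\Gamma Wu$, start a new *phase*. Set its unit to $u=A_{t-1}/W$ and its scales to $u,2u,4u,\dots,\Gamma^2u$. Let $\tilde w(\beta,\Lambda)$ be the probability distribution proportional to $\pi(\Lambda)/\beta$.
3. Call a scale $\beta$ *active* if $W\beta\ge A_{t-1}$. Set
$$w_t(\beta,\Lambda)=\mathbf 1\{\beta\text{ active}\}\,\tilde w(\beta,\Lambda)\,e^{-\zeta_t/\beta},$$
where $\zeta_t\in\mathbb R$ makes the total weight one. Set $p_{t,m}(\beta)=\sum_{\Lambda:s_t(\Lambda)=m}w_t(\beta,\Lambda)$ and $p_{t,m}=\sum_\beta p_{t,m}(\beta)$.
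4. Draw $\chi_t\sim\mathrm{Bernoulli}(\epsilon_t)$. Draw $i_t$ uniformly if $\chi_t=1$, and from $p_t$ otherwise. Arm $m$ thus has probability $q_{t,m}=(1-\epsilon_t)p_{t,m}+\gamma_t$.
5. In an idle round, set $c_t=(-g_{t,i_t})_+$. Otherwise set
$$\phi_{t,\beta}=\frac{\min\{g_{t,i_t},\,\beta\gamma_tz_t\}}{q_{t,i_t}},\qquad c_t=\sum_\beta p_{t,i_t}(\beta)\,\beta\,\psi(\phi_{t,\beta}/\beta),$$
$$\tilde w(\beta,\Lambda)=w_t(\beta,\Lambda)\exp\big(\mathbf 1\{s_t(\Lambda)=i_t\}\,\phi_{t,\beta}/\beta\big).$$
6. Set $X_t=\max\{X_{t-1},\,\chi_tg_{t,i_t}/\epsilon_t\}$ and $A_t=X_t+\sum_{t'\le t}c_{t'}$.

The sequence $A_t$ is nondecreasing. The largest scale of a phase is always active, so $\zeta_t$ exists and is unique.

With the moving baseline, replacing every loss $l$ by $al+b$ with $a>0$ multiplies $g,\phi,c,X,A,\beta,\zeta$ by $a$. The selection probabilities are unchanged.

### B. Equivalence Classes

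In [1], comparators are paths $(\lambda_1,\lambda_2,\dots)$ of a Markov chain with transitions $\mathcal T$, and the recommended arm is read from $\lambda_t$. Every factor in Steps 3 and 5 then depends only on $(\beta,\lambda_t)$. It suffices to store one weight per such pair and propagate it by $\mathcal T$. The prior marginal of $\lambda_t$ is kept for restarts.

A round therefore costs $O(\log(MW))$ passes of the recursion in [1] and the solution of one monotone scalar equation. The horizon is not needed.

## IV. Expected Cumulative Regret Analysis

### A. Notations and Definitions

1. We write $d=MW$. The letter $C$ denotes universal constants, and $\mathbb E_t$ is expectation given the past.
2. For $x\in\mathbb R_+^T$ and real $k\ge0$, let $S_k(x)=\min_{v\ge0}\{kv+\sum_t(x_t-v)_+\}$. For an integer $k\le T$, this is the sum of the $k$ largest entries. It is concave in $k$ and constant for $k\ge T$. In particular, $S_{\rho k}\le\rho S_k$ for $\rho\ge1$.
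3. For $\epsilon\in(0,1/2]$, a pair $(n,a)\in\{1,\dots,T\}\times[\epsilon,1]$ is *admissible* if $n\epsilon a\log(a/\epsilon)\le d$. Define
$$\mathcal N_\epsilon(x)=\max\{a\,S_n(x):(n,a)\text{ admissible}\}.$$
4. In Lemmas 1–5 we set $\epsilon=\epsilon_T$, fix an arbitrary $\theta>0$, and write
$$\beta_*=\frac{M\theta}\epsilon,\qquad \kappa_t=r_t\min\big\{1,\ \epsilon_t(e^{r_t/(\beta_*\gamma_t)}-1)\big\},\qquad \Sigma=\sum_{t=1}^T r_t\min\{1,\epsilon e^{r_t/\theta}\}.$$
The map $y\mapsto y(e^{a/y}-1)$ is nonincreasing for $a\ge0$, so $\sum_t\kappa_t\le\Sigma$.
5. The clipped gain of the comparator is $\bar g_t=\min\{g_{t,s_t},\ \beta_*\gamma_tz_t,\ \epsilon_tX_{t-1}\}$. It is determined by the past.

We often use $q_{t,m}\ge\gamma_t$ and $p_{t,m}\le2q_{t,m}$.

### B. Useful Lemmas

We begin with a single phase.

**Lemma 1.** Let $I$ be the set of rounds of a phase up to time $T$. If the scale $\beta'$ is active throughout $I$, then
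$$\sum_{t\in I}\Big(\mathbf 1\{i_t=s_t\}\phi_{t,\beta'}-\frac{p_{t,i_t}g_{t,i_t}}{q_{t,i_t}}\Big)\le15W\beta'+\sum_{t\in I}c_t.$$

*Proof.* Define
$$D(w)=-\beta'\log w(\beta',\Lambda^*)+\sum_{\beta,\Lambda}\beta\,w(\beta,\Lambda).$$
It is nonnegative because $y\ge\log y$.

Step 3 adds $\zeta_t$ to the first term. Since $\tilde w\ge w_te^{\zeta_t/\beta}\ge w_t(1+\zeta_t/\beta)$, we also have $\sum\beta\tilde w\ge\sum\beta w_t+\zeta_t$. Hence Step 3 does not increase $D$.

Step 5 changes $D$ by exactly
$$-\mathbf 1\{i_t=s_t\}\phi_{t,\beta'}+\sum_\beta p_{t,i_t}(\beta)\phi_{t,\beta}+c_t,$$
and the middle term is at most $p_{t,i_t}g_{t,i_t}/q_{t,i_t}$.

At the start of the phase, $D\le\beta'(W+(2h+1)\log2)+(2h+1)u$. From $\log M\le W$ and $\log W\le W-1$ we get $2h+1\le8W$. The initial value is thus at most $15W\beta'$, and telescoping finishes the proof. ∎

We now sum over the phases.

**Lemma 2.** On every sample path,
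$$\sum_{t=1}^T\Big(\frac{\mathbf 1\{i_t=s_t\}\bar g_t}{q_{t,s_t}}-\frac{p_{t,i_t}g_{t,i_t}}{q_{t,i_t}}\Big)\le100W\beta_*+71A_T.$$

*Proof.* In an idle round, $\bar g_t\le0$ and $p_t=q_t$, so the summand is at most $c_t$.

Let phase $j$ have unit $u_j$ and last round $t_j\le T$, and put $a_j=A_{t_j-1}/W$. Then $u_j\le a_j\le\Gamma u_j$, and $u_{j+1}>\Gamma u_j$ if there is a next phase. Let $\beta_j'$ be the smallest scale of phase $j$ that is at least
$$m_j=\max\{a_j,\ \min\{\beta_*,\Gamma^2u_j\}\}.$$
This scale is active throughout the phase, and $\beta'_j\le2m_j$. In every round of the phase,
$$\Gamma^2u_j\gamma_tz_t\ge\Gamma\,\frac{A_{t-1}}W\,\frac{\epsilon_t}M\log2\ge\epsilon_tX_{t-1}.$$
Hence $\bar g_t\le\min\{g_{t,s_t},\beta'_j\gamma_tz_t\}$. By Lemma 1, the whole sum is at most $30W\sum_jm_j+A_T$.

Since $\Gamma\ge4$ and $a_j\le u_{j+1}$, we have $\sum_ja_j\le\frac73A_T/W$. If $u_j\ge\beta_*$, then $m_j=a_j$. Summing the other phases backwards from the last one gives
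$$\sum_{j:u_j<\beta_*}\min\{\beta_*,\Gamma^2u_j\}\le\beta_*(3+\Gamma^{-1}+\Gamma^{-2}+\cdots)\le\tfrac{10}3\beta_*.$$
Thus $30W\sum_jm_j\le70A_T+100W\beta_*$. ∎

The next two lemmas control $A_T$ and the effect of clipping.

**Lemma 3.** We have $\mathbb EA_T\le2W\beta_*+2\Sigma+3S_{M/\epsilon}(r)$.

*Proof.* Write $c_t=c_t^++c_t^-$, where $c_t^+$ collects the scales $\beta\ge\beta_*$. In idle rounds, let $c_t^+=0$. We drop the index $t$ from $p,q,g,\gamma,z$.

*Large scales.* We have
$$\mathbb E_tc_t^+=\sum_m\sum_{\beta\ge\beta_*}p_m(\beta)\;q_m\beta\,\psi\Big(\frac{\min\{g_m,\beta\gamma z\}}{\beta q_m}\Big).$$
Suppose $g_m\ge0$ and put $v=\min\{g_m/(\beta\gamma),z\}$. Comparing power series gives $\psi(\rho v)\le\rho^2\psi(v)$ for $0\le\rho\le1$, and $\psi(v)\le v(e^v-1)/2$. Therefore
$$q_m\beta\,\psi\Big(\frac{\gamma v}{q_m}\Big)\le\frac{\beta\gamma^2v(e^v-1)}{2q_m}\le\frac{r_t\,\epsilon_t(e^v-1)}{2Mq_m}\le\frac{\kappa_t}{2Mq_m}.$$
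The last step uses $e^v\le1/\epsilon_t$ and $v\le r_t/(\beta_*\gamma)$. These arms contribute at most $\kappa_t$ in total.

For $g_m<0$, use $\psi(-y)\le\min\{y,y^2/2\}$ for $y\ge0$. These arms contribute at most $\min\{r_t,Mr_t^2/\beta_*\}\le\kappa_t$. Hence $\mathbb E\sum_tc_t^+\le2\Sigma$.

*Small scales.* If $g_{i_t}<0$, then $c_t^-\le2r_t$. If $g_{i_t}\ge0$, then
$$\beta\psi(\phi_{t,\beta}/\beta)\le\frac{\beta\gamma\psi(z)}{q_{i_t}}\le\frac{\beta}{Mq_{i_t}},$$
so $c_t^-\le\beta_*$. Moreover, $c_t^->0$ requires $A_{t-1}<W\beta_*$. The terms before the last such round therefore sum to at most $W\beta_*$. This gives $\sum_tc_t^-\le2W\beta_*+2\max_tr_t$.

*The running maximum.* For every $v\ge0$,
$$\mathbb EX_T\le\frac v\epsilon+\sum_t\epsilon_t\Big(\frac{r_t}{\epsilon_t}-\frac v\epsilon\Big)_+\le\frac v\epsilon+\sum_t(r_t-v)_+.$$
Thus $\mathbb EX_T\le S_{1/\epsilon}(r)$. Both this and $\max_tr_t$ are at most $S_{M/\epsilon}(r)$. ∎

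**Lemma 4.** We have $\mathbb E\sum_t(g_{t,s_t}-\bar g_t)\le2\Sigma+S_{M/\epsilon}(r)$.

*Proof.* The summand is at most $(g_{t,s_t}-\beta_*\gamma_tz_t)_++(g_{t,s_t}-\epsilon_tX_{t-1})_+$. If the first term is positive, then $\epsilon_t(e^{r_t/(\beta_*\gamma_t)}-1)\ge1-\epsilon_t\ge1/2$. So the first term is always at most $2\kappa_t$.

For the second term, let $Y_0=0$ and
$$Y_t=\max\{Y_{t-1},\ \chi_t\mathbf 1\{i_t=s_t\}g_{t,s_t}/\epsilon_t\}.$$
Since $Y_{t-1}\le X_{t-1}$,
$$M\,\mathbb E_t[Y_t-Y_{t-1}]=(g_{t,s_t}-\epsilon_tY_{t-1})_+\ge(g_{t,s_t}-\epsilon_tX_{t-1})_+.$$
The second terms thus have expected sum at most $M\,\mathbb EY_T$. The event $\{\chi_t=1,i_t=s_t\}$ has probability $\epsilon_t/M$. Arguing as for $X_T$ gives $M\,\mathbb EY_T\le Mv/\epsilon+\sum_t(r_t-v)_+$ for every $v\ge0$. ∎

Combining these results gives a bound with the free parameter $\theta$.

**Lemma 5.** For every $\theta>0$,
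$$R_T\le2\sum_t\epsilon_tr_t+215\,S_{M/\epsilon}(r)+242\Big(\frac{d\theta}\epsilon+\Sigma\Big).$$

*Proof.* The left side of Lemma 2 has expectation $\mathbb E\sum_t(\bar g_t-\langle p_t,g_t\rangle)$. Also $\langle p_t-q_t,g_t\rangle\le2\epsilon_tr_t$. By (2) and Lemmas 2–4,
$$R_T\le r_1+2\sum_t\epsilon_tr_t+2\Sigma+S_{M/\epsilon}(r)+100W\beta_*+71\big(2W\beta_*+2\Sigma+3S_{M/\epsilon}(r)\big).$$
Finally, $r_1\le S_{M/\epsilon}(r)$ and $W\beta_*=d\theta/\epsilon$. ∎

It remains to optimize over $\theta$.

**Lemma 6.** For $x\in\mathbb R_+^T$ and $\epsilon\in(0,1/2]$:

- (a) $\epsilon S_T(x)\le\mathcal N_\epsilon(x)\le\max\{e\epsilon S_T(x),\,S_{d/\epsilon}(x)\}$.
- (b) If $W\ge\log(1/\epsilon)$, then $S_{M/\epsilon}(x)\le2\mathcal N_\epsilon(x)$.
- (c) $\inf_{\theta>0}\{d\theta/\epsilon+\sum_tx_t\min\{1,\epsilon e^{x_t/\theta}\}\}\le9\mathcal N_\epsilon(x)$.

*Proof.* The pair $(T,\epsilon)$ is admissible. An admissible pair with $a>e\epsilon$ has $an\le d/\epsilon$, so $aS_n\le S_{an}\le S_{d/\epsilon}$. This proves (a).

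Assume $x\neq0$ and sort it in decreasing order. Put
$$B=\mathcal N_\epsilon(x),\qquad k_\epsilon=\frac d{\epsilon\log(1/\epsilon)}>1,\qquad n_0=\frac d{\epsilon^2}.$$
Let $y_n>1$ solve $y_n\log y_n=n_0/n$. The largest $a$ admissible with $n$ is $\min\{1,\epsilon y_n\}$, and it equals one exactly when $n\le k_\epsilon$. Since $x_n\le S_n(x)/n$,
$$\sum_{n\le k_\epsilon}x_n\le B,\qquad x_n\le\frac B{n\epsilon y_n}=\frac{B\epsilon}d\log y_n\quad\text{for }n>k_\epsilon.\tag{3}$$
If $W\ge\log(1/\epsilon)$, then $M/\epsilon\le k_\epsilon\le2\lfloor k_\epsilon\rfloor$, which gives (b).

For (c), take $\theta=2B\epsilon/d$, so that $d\theta/\epsilon=2B$. The indices $n\le k_\epsilon$ contribute at most $B$. For the others, $e^{x_n/\theta}\le\sqrt{y_n}$. Those with $y_n\le e$ contribute at most $\sqrt e\,\epsilon S_T(x)\le\sqrt eB$. Those with $y_n>e$ satisfy $y_n<n_0/n$, and contribute at most
$$\frac B{n_0}\sum_{n<n_0}\sqrt{\frac{n_0}n}\log\frac{n_0}n\le B\int_0^1s^{-1/2}\log\frac1s\,ds=4B.$$
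The total is less than $9B$. ∎

### C. Expected Cumulative Regret Bound

**Theorem 1.** For every $T$, Algorithm 1 satisfies
$$R_T\le2\sum_{t=1}^T\epsilon_tr_t+2200\big(S_{M/\epsilon_T}(r)+\mathcal N_{\epsilon_T}(r)\big).$$
With a constant rate $\epsilon$, this gives $R_T\le C(\epsilon S_T(r)+S_{d/\epsilon}(r))$. If in addition $W\ge\log(1/\epsilon)$, then $R_T\le C\,\mathcal N_\epsilon(r)$.

*Proof.* Apply Lemma 6(c) to Lemma 5. The two consequences follow from Lemma 6(a) and (b). ∎

## V. Anytime Bandit Feedback Setting

We now choose an exploration rate that uses no information about the losses or the horizon.

**Theorem 2.** With $\epsilon_t=\min\{1/2,\sqrt{MW/t}\}$, Algorithm 1 satisfies $R_T\le C\,\Phi(r)$ for every $T$, where
$$\Phi(r)=S_{\sqrt{MT/W}}(r)+\max_{1\le n\le T}\ \min\Big\{1,\frac{\sqrt{MWT}}{n\log(eT/n)}\Big\}\,S_n(r).$$
Moreover, $\Phi\le4\mathcal N_{\epsilon_T}$ whenever $W\ge\log(1/\epsilon_T)$.

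*Proof.* Let $\Phi_0$ be the second term of $\Phi$. If $T<4d$, then $R_T\le2S_T(r)\le4\Phi_0(r)$ and $\Phi\le2S_T\le4\mathcal N_{1/2}$.

Suppose $T\ge4d$, so that $\epsilon=\epsilon_T=\sqrt{d/T}$. In the notation of Lemma 6, $y_n\log y_n=T/n$, and
$$\tfrac12\log(eT/n)\le\log y_n\le\log(eT/n).$$
The left inequality follows from $1+\log\log y_n\le\log y_n$. The right one follows from $y_n\le\max\{e,T/n\}$. Since $\epsilon y_n=\sqrt{dT}/(n\log y_n)$, we obtain $\Phi_0\le\mathcal N_\epsilon\le2\Phi_0$.

Let $B=\mathcal N_\epsilon(r)$. The rearrangement inequality and (3) give
$$\sum_t\epsilon_tr_t\le B+B\sum_{n=1}^T\frac{\log(eT/n)}{\sqrt{nT}}\le B+B\int_0^1s^{-1/2}\log\frac es\,ds=7B.$$
Because $M/\epsilon=\sqrt{MT/W}$, Theorem 1 gives the regret bound and Lemma 6(b) gives the last claim. ∎

**Corollary 1.** With the moving baseline and the rates of Theorem 2, the algorithm is anytime and affine invariant, and
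$$R_T\le C\,S_{\sqrt{MWT}}(\tilde\Delta).$$

*Proof.* By concavity, $\min\{1,k/n\}S_n\le S_k$. Hence $\Phi\le2S_{\sqrt{dT}}$. ∎

**Remark 1.** Concavity also gives $S_{\sqrt{dT}}\le d\,S_{\sqrt{T/d}}$, so Corollary 1 implies (1) without logarithmic factors. The two sides differ by exactly $MW$ when at most $\sqrt{T/d}$ ranges are nonzero. When $\sqrt{dT}$ ranges equal one and the rest vanish, Theorem 2 improves on Corollary 1 by a factor of order $\min\{W,\log(eT/d)\}$.

## VI. Lower Bounds

In Subsections A and B we assume $W\ge8\log(MT)$. An *instance* consists of losses and the recommendations of $N=\lfloor e^W\rfloor$ comparators with the uniform prior. Regret is measured against the best comparator. We write $\mathbf 1_n\in\mathbb R^T$ for the vector with $n$ ones followed by zeros.

### A. Every Profile of Magnitudes

Let $x_1\ge\dots\ge x_T\ge0$ with $x_1>0$. An instance *has profile at most* $x$ if its $j$th largest magnitude is at most $x_j$ for every $j$. Define
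$$\mathcal V(x)=\max_{1\le n\le T}\ \min\Bigg\{S_n(x),\ \sqrt{\frac{MW\,S_n(x)\,S_T(x)}{n\log\big(eS_T(x)/S_n(x)\big)}}\Bigg\}.$$

**Theorem 3.** Every learner, even one that knows $x$, has expected regret at least $\mathcal V(x)/2000$ on some instance with profile at most $x$. Algorithm 1, with the zero baseline and constant rate $\mathcal V(x)/(2S_T(x))$, has regret at most $C\,\mathcal V(x)$ on all such instances.

The lower bound hides rare gains behind a persistent cost of exploration, as in [3], [9]. It also plants one good comparator among random ones, as in [10]. We add decoy rounds, in which all explored arms gain, to obtain the exact logarithm.

*Proof.* Write $V=\mathcal V(x)$ and $L=S_T(x)$. We have $V\le L$, and the choice $n=T$ gives $V\ge L/\sqrt T$.

*Upper bound.* Let $\epsilon=V/(2L)$, so that $\log(1/\epsilon)\le W$. Suppose an admissible pair has $aS_n(x)>2V$. Then $S_n(x)>V$, so the square root in the definition of $\mathcal V$ is at most $V$ for this $n$. Also $a/\epsilon>4L/S_n(x)$. Hence
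$$n\epsilon a\log\frac a\epsilon>\frac{nV^2}{L\,S_n(x)}\log\frac{eL}{S_n(x)}\ge d,$$
a contradiction. Thus $\mathcal N_\epsilon(r)\le\mathcal N_\epsilon(x)\le2V$, and Theorem 1 applies.

*Lower bound.* Let $n$ attain the maximum in $\mathcal V(x)$ and put $S=S_n(x)$. Then
$$V\le S\le L,\qquad \frac Sn\ge\frac LT,\qquad V^2\le\frac{dSL}{n\log(eL/S)}.\tag{4}$$
Set
$$\delta=\frac L{32T},\qquad\nu=\frac n{64T},\qquad\alpha=\frac{nL}{16TS},\qquad f=\frac V{20L}.$$
Note that $\alpha\le1/16$ and $\alpha/\nu=4L/S$.

If $fT<1$, then $V<20x_1$. In that case, let two comparators recommend arms 1 and 2 in the first round. Give one of these arms, chosen at random, the loss $-x_1$, and set all other losses to zero. The regret is at least $x_1/2$. From now on assume $fT\ge1$.

*Step 1: a random instance.* Draw $\Lambda^*$ uniformly. Independently for every round and comparator, recommend arm 1 with probability $1-f$ and each other arm with probability $f'=f/(M-1)$.

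In each round, draw independent uniform variables $\xi_t\in[0,1]$, $U_t\in\{1,\dots,n\}$ and $U_t'\in\{1,\dots,32T\}$. Put $x_j=0$ for $j>T$. Set $l_{t,1}=0$, and for $m\ge2$ set
$$l_{t,m}=x_{U_t'}-\sigma_{t,m}x_{U_t},\qquad \sigma_{t,m}=\begin{cases}\mathbf 1\{\xi_t\le\alpha\},&m=s_t(\Lambda^*),\\ \mathbf 1\{\xi_t\le\nu\},&\text{otherwise.}\end{cases}$$
We say that arm $m$ *spikes* if $\sigma_{t,m}=1$. An arm $m\ge2$ has mean loss $-\delta$ if $\Lambda^*$ recommends it, and mean loss $\delta-S/(64T)\ge\delta/2$ otherwise.

*Step 2: enforcing the profile.* Let $J_t=\min\{U_t,U'_t\}$ if some arm spikes, and $J_t=U_t'$ otherwise. Then $\|l_t\|_\infty\le x_{J_t}$, and the $J_t$ are independent. Some arm spikes with probability at most $\nu+f\alpha\le n/(32T)$. Hence $\mathbb P(J_t\le j)\le j/(16T)$.

Let $\tau$ be the first $t$ at which, for some $j\ge1$, at least $j$ of $J_1,\dots,J_t$ are at most $j$. Let $\tau=T$ if this never happens. For every $j$, at most $j$ of $J_1,\dots,J_\tau$ are at most $j$. Setting all losses after round $\tau$ to zero therefore gives an instance with profile at most $x$. This instance does not depend on the learner's actions. A union bound gives
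$$\mathbb P(\tau<T)\le\sum_{j\ge1}\binom Tj\Big(\frac j{16T}\Big)^j\le\sum_{j\ge1}(e/16)^j<\frac14.$$

The learner acts identically in the truncated and untruncated instances through round $\tau$, so we analyze the untruncated one. Call round $t$ a *probe* if $i_t\ne1$, and a *hit* if $i_t=s_t(\Lambda^*)\ne1$. Let $P$ and $H$ count the probes and hits through round $\tau$. The event $\{t\le\tau\}$ is determined before round $t$. The expected regret $R$ in the truncated instance thus satisfies
$$\frac R\delta\ge\mathbb E\Big[\frac{P-H}2-H+f\tau\Big]\ge\frac12\mathbb EP-\frac32\mathbb EH+\frac34fT.\tag{5}$$

*Step 3: a hidden comparator is rarely hit.* Let $P_0=\lceil3fT\rceil\le4fT$. Call a round *early* if fewer than $P_0$ probes precede it. Let $Z_t(\Lambda)$ count the rounds before $t$ in which the learner probed the arm recommended by $\Lambda$ and that arm spiked. Call $\Lambda$ *hidden* at $t$ if
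$$Z_t(\Lambda)\le Z:=\frac{\log N}{2\log(\alpha/\nu)}.$$

Let $\mathbb P_0$ be the law under which $\sigma_{t,m}=\mathbf 1\{\xi_t\le\nu\}$ for every $m\ge2$. Include the spike indicator of each probe in the learner's history. Let $Q_t(\Lambda)$ be the likelihood ratio of the history before round $t$ under $\Lambda^*=\Lambda$, relative to $\mathbb P_0$.

Given its spike indicator, a loss has the same law under both measures. So $Q_t(\Lambda)$ is a product of $Z_t(\Lambda)$ factors $\alpha/\nu$ and of factors $(1-\alpha)/(1-\nu)\le1$. In particular, $Q_t(\Lambda)\le\sqrt N$ when $\Lambda$ is hidden. Put
$$\omega_t(\Lambda)=\frac{Q_t(\Lambda)}N\mathbf 1\{\Lambda\text{ hidden at }t\},\qquad E_{t,m}=\sum_\Lambda\omega_t(\Lambda)\big(\mathbf 1\{s_t(\Lambda)=m\}-f'\big).$$
The recommendations in round $t$ are independent of one another and of the past, and $\mathbb E_0Q_t(\Lambda)=1$. Hence
$$\mathbb E_0\sum_{m\ge2}E_{t,m}^2\le f\,\mathbb E_0\sum_\Lambda\omega_t(\Lambda)^2\le N^{-1/2}.$$
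In particular, $\mathbb E_0\max_{m\ge2}|E_{t,m}|\le N^{-1/4}$. A change of measure now gives
$$\begin{aligned}\mathbb P(t\text{ is an early hit},\ \Lambda^*\text{ hidden at }t)&=\mathbb E_0\Big[\mathbf 1\{t\text{ is an early probe}\}\Big(f'\sum_\Lambda\omega_t(\Lambda)+E_{t,i_t}\Big)\Big]\\&\le f'\,\mathbb P(t\text{ is an early probe})+N^{-1/4}.\end{aligned}$$
There are at most $P_0$ early probes. The expected number $H_0$ of early hits made while $\Lambda^*$ is hidden therefore satisfies
$$H_0\le f'P_0+TN^{-1/4}\le\frac{9f^2T}M\le\frac9{40}fT.\tag{6}$$
Here we used $f'\le2f/M$, $N\ge(MT)^8$ and $1/T\le f\le1/20$.

*Step 4: the comparator usually stays hidden.* Let $\mathcal X$ be the event that $\Lambda^*$ is not hidden in some early round. On $\mathcal X$, more than $Z$ early hits spiked while $\Lambda^*$ was hidden. Each hit spikes with conditional probability $\alpha$, so $\mathbb P(\mathcal X)\le\alpha H_0/Z$. By (4) and (6),
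$$\alpha H_0\le\frac{9nV^2}{6400\,SLM}\le\frac{9W}{6400\log(eL/S)}.$$
Also $Z\ge W/(8\log(eL/S))$. Thus $\mathbb P(\mathcal X)\le9/800$.

*Step 5: conclusion.* Consider the event that $t\le\tau$ and that either $t$ is not early or $\Lambda^*$ is not hidden at $t$. It is determined before round $t$ and is contained in $\{P\ge P_0\}\cup\mathcal X$. Given this event, a hit has probability at most $f$, since it requires $s_t(\Lambda^*)\ne1$. By Markov's inequality,
$$\mathbb EH\le H_0+fT\Big(\frac{\mathbb EP}{P_0}+\frac9{800}\Big)\le\frac{\mathbb EP}3+\frac{fT}4.$$
Substituting into (5) gives $R\ge\frac38\delta fT=3V/5120>V/2000$. Some realization of the instance has at least this expected regret. ∎

### B. Every Symmetric Norm

A norm $F$ on $\mathbb R^T$ is *symmetric* if permutations and sign changes of the coordinates preserve it. The expression in (1), $\Phi$, $\mathcal N_\epsilon$ and the $\ell_p$ norms are examples, when applied to absolute values. Such a norm is monotone on $\mathbb R_+^T$. Keeping the $n$ largest coordinates and averaging over their permutations gives
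$$F(x)\ge\frac{F(\mathbf 1_n)}n\,S_n(x).\tag{7}$$

**Theorem 4.** Let $r$ denote either the magnitudes or the ranges $\tilde\Delta$. Suppose some learner has expected regret at most $F(r)$ on every instance, where $F$ is a symmetric norm.

1. There is $\epsilon\in[e^{-W},1/2]$ with $\mathcal N_\epsilon\le CF$. With this constant rate and the corresponding baseline, Algorithm 1 has regret at most $CF(r)$.
2. If $F(\mathbf 1_T)\le K\sqrt{MWT}$ with $K\ge1$, then $\Phi\le CKF$.

*Proof.* We have $\tilde\Delta_1\le2\|l_1\|_\infty$ and $\tilde\Delta_t\le2\|l_t\|_\infty+2\|l_{t-1}\|_\infty$. So in both cases the regret is at most $4F$ evaluated at the magnitudes. By Theorem 3, the norm $G=8000F$ satisfies $G\ge\mathcal V$.

Put $\epsilon_0=G(\mathbf 1_T)/T$, which is at least $\min\{1,\sqrt{d/T}\}$. Let $\epsilon=\min\{1/2,3\epsilon_0\}\ge e^{-W}$. We claim that $\mathcal N_\epsilon\le9G$. If $3\epsilon_0>1/2$, this follows from $G\ge\epsilon_0S_T$. Otherwise, by (7), it suffices to show $G(\mathbf 1_n)\ge na/9$ for every admissible $(n,a)$.

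If $a\le e\epsilon$, then $G(\mathbf 1_n)\ge\epsilon_0n\ge na/(3e)\ge na/9$.

If $a>e\epsilon$, take $x=\mathbf 1_n+\frac{na}{\epsilon T}\mathbf 1_T$. Then $S_n(x)\ge n$ and $S_T(x)=n(1+a/\epsilon)$, so $\log(eS_T(x)/S_n(x))\le3\log(a/\epsilon)$. By admissibility,
$$G(x)\ge\mathcal V(x)\ge\min\Big\{n,\sqrt{\frac{dna}{3\epsilon\log(a/\epsilon)}}\Big\}\ge\frac{na}{\sqrt3}.$$
The triangle inequality gives $G(\mathbf 1_n)\ge na/\sqrt3-na/3\ge na/9$. This proves the claim, and Theorem 1 completes part 1.

For part 2, let $\epsilon^\circ=\min\{1/2,\sqrt{d/T}\}$ and $\rho=\epsilon/\epsilon^\circ$, so that $1\le\rho\le CK$. If $(n,a)$ is admissible for $\epsilon^\circ$, then $(n,\max\{\epsilon,a/\rho\})$ is admissible for $\epsilon$. By Theorem 2,
$$\Phi\le4\mathcal N_{\epsilon^\circ}\le4\rho\,\mathcal N_\epsilon\le36\rho\,G.\qquad∎$$

In particular, we can identify the bandit counterpart of the Euclidean full-feedback bound of [1].

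**Corollary 2.** Let $T\ge4MW$. The least $\kappa$ for which some learner guarantees regret at most $\kappa\sqrt{\sum_t\tilde\Delta_t^2}$ is of order
$$\Big(\frac{MW}{\log(eT/(MW))}\Big)^{1/3}T^{1/6}.$$

*Proof.* By Theorems 1 and 4, $\kappa$ has the order of the infimum, over $\epsilon\in[e^{-W},1/2]$, of
$$\sup_x\frac{\mathcal N_\epsilon(x)}{\|x\|_2}=\max\{a\sqrt n:(n,a)\text{ admissible}\}.$$
The function $a/\log(a/\epsilon)$ increases for $a\ge e\epsilon$, so this maximum is at most $\max\{e\epsilon\sqrt T,\sqrt{k_\epsilon}\}$. It is at least $\max\{\epsilon\sqrt T,\sqrt{\min\{T,\lfloor k_\epsilon\rfloor\}}\}$.

Let $\epsilon_*=\frac12\big(d/(T\log(eT/d))\big)^{1/3}\in[e^{-W},1/e]$. Then $k_{\epsilon_*}$ has order $\epsilon_*^2T$. Since $k_\epsilon$ decreases on $(0,1/e]$, the infimum has order $\epsilon_*\sqrt T$. ∎

### C. Fixed and Switching Comparators

The preceding bounds use recommendations that are revealed online. We close with two standard classes that are known in advance, and drop the assumption $W\ge8\log(MT)$. The arguments adapt those of [3], [9].

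**Proposition 1.** Let $0\le K\le T$ be an integer and $K'=\max\{K,1\}$. Suppose a learner has regret at most $F(r)$ against every arm sequence with at most $2K$ switches, where $r$ denotes the magnitudes and $F$ is a symmetric norm. Then, with $\epsilon=F(\mathbf 1_T)/T$,
$$F\ge\max\{\epsilon S_T,\ S_{MK'/\epsilon}/256\}.$$
Consequently, for $W\ge K'$, Algorithm 1 with a suitable constant rate has regret at most $C\sqrt{W/K'}\,F(r)$.

*Proof.* The bound $F\ge\epsilon S_T$ is (7). It also gives the second bound if $\epsilon>1/16$, so assume $\epsilon\le1/16$.

*Case $K=0$.* Give arm 1 loss zero and every other arm loss $\delta>0$. The learner pulls the other arms at most $\epsilon T$ times in expectation. Let $n=\min\{T,\lfloor M/(4\epsilon)\rfloor\}$. By averaging, there are an arm $m\ge2$ and $n$ rounds in which $m$ is pulled at most $\epsilon n/(M-1)\le1/2$ times in expectation.

Change these $n$ losses to $-1$. With probability at least $1/2$ the learner sees none of them, so its regret against $m$ is at least $n/2-\delta T$. Thus $F(\mathbf 1_n)+\delta\epsilon T\ge n/2-\delta T$. Letting $\delta\to0$ and using (7) gives $F\ge S_n/2\ge S_{M/\epsilon}/16$.

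*Case $K\ge1$.* Take $K$ disjoint blocks of length $\ell=\lfloor T/K\rfloor$, and let $w=\min\{\ell,\lfloor M/(32\epsilon)\rfloor\}$. Each block contains $\lfloor\ell/w\rfloor$ disjoint windows of length $w$. A *slot* is a window together with an arm $m\ge2$. The number of slots per block is
$$Q=(M-1)\lfloor\ell/w\rfloor\ge\frac{MT}{8Kw}.$$
Start from the same base losses, now with $\delta=w/Q$. Independently in each block, with probability $1/2$, change the losses of one uniformly chosen slot to $-1$. The sequence of best arms has at most $2K$ switches.

Fix the past and the learner's random seed. Suppose it pulls arms $m\ge2$ exactly $y$ times in an unchanged block. Then it would miss at least $Q-y$ of the slots. Its expected regret in the block is therefore at least $\frac12\delta y+\frac12w(1-y/Q)=w/2$. Summing over blocks,
$$F(\mathbf 1_{Kw})\ge\frac{Kw}2-\delta\epsilon T\ge\frac{Kw}4.$$
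Since $Kw\ge\min\{T/2,MK/(64\epsilon)\}$, inequality (7) gives the stated bound.

For the last claim, let $\rho=\sqrt{W/K'}$. If $\rho\epsilon\le1/2$, Theorem 1 with rate $\rho\epsilon$ gives
$$R_T\le C\big(\rho\epsilon S_T(r)+S_{\rho MK'/\epsilon}(r)\big)\le C\rho F(r).$$
Otherwise, $R_T\le2S_T(r)\le4\rho F(r)$ for any rate. ∎

With the uniform prior on the class, the factor $\sqrt{W/K'}$ is $O(\sqrt{\log M})$ for fixed arms and $O(\sqrt{\log(MT)})$ for switching arms.

**Remark 2.** The exploration rate in Theorem 3 depends on $x$, and no single learner attains $O(\mathcal V(x))$ for all $x$. Such a learner would be worst-case optimal. The argument for $K=0$ would then force regret of order $n$ on profiles approaching $\mathbf 1_n$, with $n$ of order $\sqrt{MT/W}$. However, $\mathcal V(\mathbf 1_n)\le\sqrt{MWn}$, which is much smaller when $T\gg MW^3$.
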